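# A Bad Instance for Greedy k-Means++ with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy k-means++ draws $\ell$ candidates for each center and keeps the one that lowers the potential most. In practice it is followed by Lloyd's method and restarted several times. Its expected approximation ratio is $O(\ell^3\log^3k)$, but the known lower bounds concern a single run of the seeding alone. We show that restarts and Lloyd's method improve the worst case by at most a constant factor. For fixed $\varepsilon\in(0,1)$, large $k$ and $2\le\ell\le k^{\varepsilon/7}$, we construct a high-dimensional instance with very large multiplicities on which the ratio is $\Omega(\ell^3\log^3k)$ with probability at least $1-\exp(-k^{1-\varepsilon})$. This remains true after any number of Lloyd iterations and $k^{1-\varepsilon}$ insertions or improving swaps of centers. For the value of $\ell$ used by scikit-learn, the best of up to $\frac12\exp(k^{1-\varepsilon})$ runs has worst-case expected ratio $\Theta(\log^6k)$.

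## 1 Introduction

An input of the *k-means problem* is a finite multiset $X\subseteq\mathbb R^d$. For a set $C$ of centers, let $D(x)$ be the distance from $x$ to the nearest center, and let $\Phi(C)=\sum_{x\in X}D(x)^2$ be the *potential*. We write $\Phi^*$ for the smallest potential of $k$ centers and call $C$ an *$r$-approximation* if $\Phi(C)\le r\Phi^*$.

The standard approach has three parts: choose initial centers at random, improve them with Lloyd's method [9], and keep the best of several runs. The seeding in the scikit-learn library [11] is *greedy k-means++*, proposed by Arthur and Vassilvitskii [2]. The *gain* of a point $x$ is $\Phi(C)-\Phi(C\cup\{x\})$.

1. Draw $\ell$ points uniformly from $X$ and start with the one that gives the smallest potential.
2. Repeat $k-1$ times: draw $\ell$ independent *candidates*, each equal to $x$ with probability $D(x)^2/\Phi(C)$, and add a candidate of largest gain to $C$.

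For $\ell=1$ this is k-means++. Scikit-learn uses $\ell=2+\lfloor\log k\rfloor$ and draws only one point in step 1. Our lower bound holds for both versions of step 1 and for every way of breaking ties between candidates.

**Previous work.** The expected ratio of k-means++ is $\Theta(\log k)$ [2]. It was bounded by $5(\log k+2)$ in [10] and has recently been determined exactly [12]. Aggarwal, Deshpande, and Kannan [1] asked whether a constant ratio is reached with constant probability, in which case a few restarts would remove the logarithm. Brunsch and Röglin [5] refuted this. On their instances, ratio $\delta\log k$ with $\delta<2/3$ has probability at most $\exp(-k^{1-3\delta/2-o(1)})$. Planar instances followed in [4]. A constant ratio can be obtained by adding local search [8], for which $O(k)$ swaps suffice [6].

Less is known for the greedy variant. Bhattacharya, Eube, Röglin, and Schmidt [3] proved a lower bound of $\Omega(\ell\log k)$ on its expected ratio. Grunau, Özüdoğru, Rozhoň, and Tětek [7, Theorems 1.1 and 1.2] proved that the expected ratio is $O(\ell^3\log^3k)$. For $\ell\le k^{0.1}$ they also gave instances on which the ratio is $\Omega(\ell^3\log^3k/\log^2(\ell\log k))$ with constant probability. These theorems leave open whether a few restarts, or the Lloyd iterations that follow the seeding, lead to a much better ratio.

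**Our contribution.** We answer this question for all three parts together. A *refinement with budget $q$* of a set of centers is the result of any finite sequence of operations of the following two kinds.

- Any number of Lloyd iterations. Each point is assigned to a nearest center, coinciding points to the same one, and each center moves to the centroid of its points. A center without points may be placed anywhere.
- At most $q$ operations that either insert an arbitrary center, or replace a center by an arbitrary point without increasing the potential.

**Theorem 1.** *There are absolute constants $\delta,K>0$ with the following property. Let $k,\ell\ge2$ be integers and let $q\ge1$ satisfy $k/q\ge\max\{K,\ell^7\}$. Then there is a finite multiset $X\subseteq\mathbb R^{2k}$ with $O(k^2)$ distinct points on which, with probability at least $1-e^{-q}$, every refinement with budget $q$ of the centers chosen by greedy k-means++ has potential greater than*
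$$\delta\,\ell^3\log^3(k/q)\cdot\Phi^* .$$

**Corollary 2.** *Consider runs of the algorithm above, with or without subsequent Lloyd iterations.*

1. *Fix $\varepsilon\in(0,1)$. For large $k$, $2\le\ell\le k^{\varepsilon/7}$ and $1\le R\le\frac12\exp(k^{1-\varepsilon})$, the best of $R$ independent runs has worst-case expected ratio $\Theta(\ell^3\log^3k)$, with constants depending only on $\varepsilon$.*
2. *If $2\le\ell=k^{o(1)}$ and $r=o(\ell^3\log^3k)$, there are instances on which a run yields an $r$-approximation with probability at most $\exp(-k^{1-o(1)})$.*

For the first part take $q=k^{1-\varepsilon}$. Then all $R$ runs fail with probability at least $1/2$, and the upper bound is that of [7]. For the second part let $\varepsilon$ tend to $0$ slowly.

The case $R=1$ closes the gap between the two bounds of [7]. Moreover, for scikit-learn's value of $\ell$, one run of plain k-means++ on our instance beats all $R$ greedy runs by a factor of $\Omega(\log^5k)$ with constant probability. The result concerns the worst case in exact arithmetic: the multiplicities and distances are enormous, and $\delta$ is very small.

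Let $t\approx\ell\log(k/q)$. The outline of one gadget of our instance is due to Grunau et al. [7]. A light point $b$ lies next to a heavy point $c$. Dummy points keep the algorithm busy for $t$ rounds, while a chain of points approaches the pair. In each round $b$ is chosen with $t$ times the probability suggested by its weight. In a final round, a trap as in [3] wastes a center on $c$ and contributes the third factor $t$. As in [5], the clusters left without a center are made cheap enough that many of them are missed.

We need many gadgets to compete for the same candidates, and we control them by three further ideas. We make the relevant gains exactly equal and show that points of negligible weight can break the ties in a state-dependent way. We use this freedom to let a gadget that misses its next chain point skip only a few rounds on average. Finally, we show that the wasted centers end up where Lloyd's method cannot release them.

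## 2 Construction and Analysis of a Bad Instance

### 2.1 Construction

All logarithms are natural. Set
$$\lambda=\Big\lfloor\frac{\log(k/q)}{100}\Big\rfloor,\quad t=\ell\lambda,\quad T=2t,\quad m=t^2\lceil q\rceil,\quad U=t^3m,\quad u_s=\big\lceil Ue^{2^{2-s}\lambda}\big\rceil\ \ (s\ge0),$$
and let $\gamma=1/40000$ and $\eta=\gamma/1280$. By the choice of $K$, we may assume that $\lambda\ge1$ and that $t$ exceeds any given absolute constant.

We first describe *locations* $x$ with real weights $w(x)$. The *cost* of $x$ is $w(x)D(x)^2$. The construction has a scale parameter $M$. Asymptotic statements involving $M$ refer to $M\to\infty$ with everything else fixed. Let $a_i=M^{2(T+1-i)}$ for $0\le i\le T$.

**A gadget.** Take orthonormal vectors $e,f_1,\dots,f_{4t}$. The *base* $N_{T+1}$ consists of

- the location $b=0$ of weight $1/t^2$,
- the location $c=e$ of weight $1$,
- the *satellites* $z_j=(-1)^jte+tf_j$ of weight $1/t$, for $1\le j\le 4t$.

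We now build sets $N_T\subset\dots\subset N_1$ around the base. Write $W_i$ for the weight of $N_i$, $\mu_i$ for its centroid, and $\rho_i=\|b-\mu_i\|$. To obtain $N_i$ from $N_{i+1}$, take two new orthonormal directions $g_i,g_i'$ and add a *chain point* and a *counterweight*,
$$p_i=\mu_{i+1}+a_ig_i,\qquad v_i=\mu_{i+1}+Ma_i(g_i+g_i').$$
Their weights are
$$w(p_i)=\frac1t,\qquad w(v_i)=\frac{\beta_i(W_{i+1}+1/t)-1/t}{M-\beta_i},\qquad\text{where }\ \beta_i=\frac{a_i^2-\rho_{i+1}^2}{2a_i^2}.$$
Finally let $p_0=\mu_1+a_0g_0$ for one more new direction $g_0$. A *gadget* is the set $N_1$, translated so that $p_0$ becomes the origin.

**Lemma 3.** *For large $M$ and $1\le i\le T+1$ the following hold.*

1. *We have $5\le W_i\le7.5$, the counterweights have weight $\Theta(1/M)$, and $N_i$ lies within distance $O(a_{i-1}/M)$ of $\mu_i$.*
2. *The locations $b,p_i,\dots,p_T$ have distance exactly $\rho_i$ from $\mu_i$. The location $c$ and the satellites are farther from $\mu_i$.*

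*Proof.* We use downward induction on $i$, in the coordinates before the translation. The base has weight $W=5+t^{-2}$, and every coordinate of its centroid is $1/W$. The squared distance to the centroid therefore exceeds that of $b$ by $1-2/W>0$ for $c$, and by at least $2t^2-4t/W>0$ for a satellite.

In the induction step, $\rho_{i+1}=O(a_i/M)$ gives $\beta_i\to1/2$, and hence $w(v_i)=\Theta(1/M)$. The chain points have total weight at most $2$, and $Ma_i=a_{i-1}/M$. This proves the first claim.

By the choice of $w(v_i)$, we have $\mu_i=\mu_{i+1}+hg_i+h'g_i'$ with $h=\beta_ia_i$ and some $h'$. Passing from $\mu_{i+1}$ to $\mu_i$ adds $h^2+h'^2$ to the squared distance of every location in $N_{i+1}$. The squared distance of $p_i$ from $\mu_i$ is $(a_i-h)^2+h'^2=\rho_{i+1}^2+h^2+h'^2=\rho_i^2$. ∎

**The instance.** Let
$$G_i=W_i(a_{i-1}^2-\rho_i^2)=(1-o(1))\,W_ia_{i-1}^2 .$$
A *dummy of cost $G$* is a location of weight $1$ at distance $\sqrt G$ from the origin. The instance consists of

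- the origin, with a very large weight,
- $m$ gadgets,
- for $1\le i\le t$, a set $E_i$ of $u_0$ dummies of cost $G_i$,
- a set $E_*$ of dummies of cost $3t$,
- a set $F$ of $2m$ dummies of cost $\eta t$.

The gadgets and the individual dummies span mutually orthogonal subspaces. We choose $|E_*|$ so that there are exactly $k+m$ locations. By Appendix B, $|E_*|\ge u_0$. We call the $k$ locations other than the $m$ copies of $b$ the *core*. Placing centers on the core gives potential $m/t^2$.

Each location in a gadget introduces a new direction, so the set $P$ of nonzero locations is linearly independent. Once the origin is a center, a center in one gadget or dummy cannot lower the cost of any other gadget or dummy.

### 2.2 Reduction to a Markov Chain

**Breaking ties.** Let $\pi$ be any real function on $P$, and let $\kappa$ be any symmetric real function on pairs from $P$. If the centers are the origin and a set $S\subseteq P$, define the *priority* of $x\in P\setminus S$ as
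$$\pi(x)+\sum_{x'\in S}\kappa(x,x').$$

**Lemma 4.** *One can add $O(k^2)$ points, called ghosts, with arbitrarily small weights such that the following holds for every $S\subseteq P$. The new gain orders the locations of $P\setminus S$ first by their old gain and then by their priority.*

*Proof.* Let $Q\subseteq P$ have one or two elements. By linear independence there is a point $y_Q$ with $2\langle y_Q,x\rangle-\|x\|^2=\mathbf 1[x\in Q]$ for all $x\in P$. Its squared distance to the nearest center is $\|y_Q\|^2-\mathbf 1[Q\cap S\ne\emptyset]$. Give $y_Q$ the weight $\xi\alpha_Q$, where
$$\alpha_{\{x,x'\}}=A-\kappa(x,x'),\qquad\alpha_{\{x\}}=A+\pi(x)+\sum_{x'\ne x}\kappa(x,x'),$$
and $A$ is large enough to make all these numbers positive. The ghosts add
$$\xi\Big(\alpha_{\{x\}}+\sum_{x'\notin S\cup\{x\}}\alpha_{\{x,x'\}}\Big)=\xi\Big(A\,|P\setminus S|+\pi(x)+\sum_{x'\in S}\kappa(x,x')\Big)$$
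to the gain of $x$. There are finitely many sets $S$, so for small $\xi>0$ no strict inequality between old gains is reversed. ∎

The word "location" will never refer to a ghost, and "gain" will mean the gain without ghosts.

**The Markov chain.** The chain starts with a center at the origin and stops when it has $k$ centers. In each step it draws $\ell$ candidates from the *live* locations defined below, with probabilities proportional to their costs. It chooses a candidate of largest gain, and among these one of largest priority. Remaining ties are broken arbitrarily.

The steps are grouped into rounds $1,\dots,T+1$. In round $i$, a gadget is *active* as long as its set $N_i$ contains no center, and *passive* otherwise. The live locations are

- the unchosen dummies of $E_i$, where $E_i=\emptyset$ for $i>t$,
- in active gadgets, the locations of $N_i$ other than counterweights,
- in passive gadgets, the location $p_{i-1}$ if it is not yet a center.

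The round ends when no live location is left. For $i\le T$ it is followed by an *interlude*, in which the unchosen copies of $v_i$ are live until all have been chosen. After round $T+1$ comes the *final round*, in which all unchosen locations are live. The chain stops with exactly $m$ unchosen locations. Since $|E_*|>m$, it always reaches the final round.

By induction, the following is true in every gadget when round $i$ starts. The chosen counterweights are exactly $v_1,\dots,v_{i-1}$. The points $p_0,\dots,p_{i-2}$ are centers, and so is $p_{i-1}$ if the gadget is active. Each gadget receives at most one center in round $i$. When the final round starts, all chain points, counterweights and sets $E_i$ have been chosen, and every base contains exactly one center.

**Lemma 5.** *In every state of the chain, the locations that are not live carry an $O(1/M)$ fraction of the total cost. For large $M$, the following hold in round $i$.*

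1. *Every live dummy has cost and gain $G_i$.*
2. *In an active gadget, each $x\in\{b,p_i,\dots,p_T\}$ has gain exactly $G_i$ and cost at least $w(x)G_i/8$. All remaining live locations of gadgets have smaller gain.*
3. *The live locations of all gadgets have total cost at most $2mG_i$.*

*Proof.* The first item follows from orthogonality. In an active gadget, all locations outside $N_i$ are centers. The nearest center to any $y\in N_i$ is $p_{i-1}$, at distance $(1\pm o(1))a_{i-1}$, whereas $N_i$ has diameter $O(a_{i-1}/M)$. Hence the gain of $x\in N_i$ is
$$\sum_{y\in N_i}w(y)\big(\|y-p_{i-1}\|^2-\|y-x\|^2\big)=W_i\big(a_{i-1}^2-\|x-\mu_i\|^2\big).$$
Lemma 3 now gives the claims about active gadgets. Their counterweights cost $O(a_{i-1}^2/M)$.

In a passive gadget, $N_i$ contains a center, so its cost is $O(a_{i-1}^2/M^2)$. An unchosen $p_{i-1}$ has cost and gain $(1\pm o(1))a_{i-1}^2/t$, which is less than $G_i$. The dummies of later rounds cost $O(a_{i-1}^2/M^4)$. This proves all claims about round $i$.

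In the interlude after round $i$, every unchosen $v_i$ costs $\Theta(Ma_i^2)$. The set $N_{i+1}\cup\{p_i\}$ has diameter $O(a_i)$ and contains a center, so all other costs are $O(a_i^2)$. In the final round there is nothing to prove. ∎

To obtain $X$, we choose in this order a large $M$, a large weight for the origin, and a small $\xi$. We then multiply all weights by a large integer and round them to multiplicities. After rescaling, this changes the weights by arbitrarily small relative amounts and preserves all strict comparisons of gains.

With probability arbitrarily close to $1$, every point drawn in step 1 is the origin. By Lemmas 4 and 5, we can therefore couple greedy k-means++ on $X$ with the chain so that they choose the same centers with probability at least $1-e^{-q}/2$. We may also assume that
$$\Phi^*\le 2m/t^2. \tag{1}$$

### 2.3 How to Choose the Priorities?

In round $i$ we want an active gadget to choose $b$ or else $p_i$. If it chooses $p_j$ with $j>i$, it stays passive until round $j+1$ and loses its chances to choose $b$ in between. If only $p_i$ could beat the dummies, a constant fraction of the gadgets would miss it in each round. If all chain points could beat them from the start, the gadgets would skip too many rounds. We therefore admit more and more chain points as the dummies run out.

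Let $J_s=160\cdot2^s$, and let $s^*$ be the largest $s$ with $J_s\le t$. In a round $i\le t$, let $u$ denote the number of unchosen dummies of $E_i$. For $0\le s\le s^*$, *stage $s$* consists of the steps with $u_{s+1}<u\le u_s$. Throughout these stages $u>U$. Appendix B shows that
$$\ell\sum_{u_{s+1}<u\le u_s}\frac1u\ \ge\ 2^{-s}t\qquad(0\le s\le s^*), \tag{2}$$
$$(1+13tm/U)^{\ell}\ \le\ 5/4. \tag{3}$$

For an integer $h\ge0$, let $\vartheta(h)=u_s+\frac12$, where $s\in\{1,\dots,s^*\}$ is the smallest index with $h<J_s$. If there is no such index, let $\vartheta(h)=0$. We set

- $\pi(x)=u_0$ and $\kappa(x,x')=-1$ for distinct dummies $x,x'$ of the same set $E_i$,
- $\pi(b)=u_0+1$,
- $\pi(p_j)=\vartheta(j-1)$, and $\kappa(p_j,v_i)=\vartheta(j-i-1)-\vartheta(j-i)$ for $i<j$ within the same gadget.

All other values are $0$. In round $i$ a dummy then has priority $u$, and $p_j$ with $j\ge i$ has priority $\vartheta(j-i)$, because the sum telescopes.

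Call a location of an active gadget *eligible* in stage $s$ if it is $b$, or if $s\ge1$ and it is one of $p_i,\dots,p_{i+J_s-1}$. These chain points exist because $i+J_s\le T$. By Lemma 5, eligible locations beat the dummies, and all other live locations of gadgets lose against them.

### 2.4 Analysis of the Markov Chain

We use a standard tail bound, proved in Appendix A. Fix some kind of step. Let $Y$ count the steps of this kind, and let $\bar Y$ be the sum, over all steps, of the conditional probability of such a step given the past. For every $y>0$,
$$\Pr[Y\le y,\ \bar Y\ge2y]\le e^{-y/4},\qquad\Pr[Y\ge y,\ \bar Y\le y/2]\le e^{-y/6}. \tag{4}$$
Let $\theta=m/(12t)$.

**Lemma 6.** *With probability at least $1-t^2e^{-\theta/6}-e^{-\gamma m/4}$, at least $\gamma m$ gadgets choose $b$ in the first $t$ rounds.*

*Proof.* Consider a step in one of the stages of a round $i\le t$, and a set of eligible locations of total weight $\omega$. One of them is chosen if exactly one candidate lies in this set and all other candidates are dummies. By Lemma 5 and Inequality (3), this has probability at least
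$$\ell\cdot\frac{\omega/8}{u+2m}\Big(\frac u{u+2m}\Big)^{\ell-1}\ \ge\ \frac{\ell\omega}{10u}. \tag{5}$$

*Accidents.* An *accident* is a step of some stage that chooses neither a dummy nor an eligible location. It requires that no candidate is a dummy. As $\ell\ge2$, its probability is at most $(2m/u)^2$. In one round, each value of $u$ accounts for one step that chooses a dummy, and there are at most $m$ other steps. The accident probabilities thus sum to at most $4m^2(1/U+m/U^2)\le\theta/2$. By (4), the round has fewer than $\theta$ accidents, except with probability $e^{-\theta/6}$.

*One stage.* Suppose that stage $s\ge1$ starts with $B>\theta$ active gadgets, and that at least $B/8$ are active at its end. By (5) and (2), the probabilities of choosing an eligible chain point then sum to at least
$$\frac B8\cdot\frac{J_s}t\cdot\frac{2^{-s}t}{10}=2B .$$
At most $B$ such choices occur. By (4), applied conditionally on the state at the start of the stage, this has probability at most $e^{-B/4}\le e^{-\theta/6}$.

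Exclude these exceptional events in all $t$ rounds. Their total probability is at most $t(s^*+1)e^{-\theta/6}\le t^2e^{-\theta/6}$. If round $i$ starts with $A_i$ active gadgets, then at most
$$8^{-s}A_i+\theta \tag{6}$$
gadgets are active after stage $s$.

*Lost gadgets.* An active gadget is *lost* in round $i$ if it receives its center by an accident or is still active after stage $s^*$. Since $2^{s^*}>t/320$, we have $8^{-s^*}m\le\theta$. So at most $3\theta$ gadgets are lost per round, and there are at most $m/4$ losses in total.

*Skipped rounds.* An active gadget that chooses an eligible $p_j$ in stage $s$ of round $i$ is next active in round $j+1$. We say that it *advances* by $j+1-i\le J_s$. By (6), the advances in round $i$ sum to at most
$$\sum_{s=1}^{s^*}160\cdot2^s\big(8^{1-s}A_i+\theta\big)\ \le\ 427A_i+2t\theta\ =\ 427A_i+\frac m6 .$$

Now suppose that fewer than $\gamma m$ gadgets choose $b$. Then at least $m/2$ gadgets neither choose $b$ nor get lost. Each of them advances by at least $t$ in total. Hence $tm/2\le427\sum_iA_i+tm/6$, and so
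$$\sum_{i=1}^tA_i\ \ge\ \frac{tm}{1300}.$$

Let $d_i$ be the number of gadgets that are lost or choose $b$ in round $i$, so that $\sum_id_i\le m$. At least $A_i-d_i$ gadgets are active throughout stage $0$ of round $i$. By (5) and (2), the probabilities of choosing a copy of $b$ sum to at least
$$\sum_{i=1}^t\frac{A_i-d_i}{t^2}\cdot\frac t{10}\ \ge\ \frac{tm/1300-m}{10t}\ \ge\ 2\gamma m .$$
By (4), the probability that this holds while fewer than $\gamma m$ copies of $b$ are chosen is at most $e^{-\gamma m/4}$. ∎

A gadget is *saturated* if all its locations are centers. It then holds one center more than the core would give it. Let $\sigma=\gamma m/64$.

**Lemma 7.** *Suppose that at least $\gamma m$ gadgets have chosen $b$ when the final round starts. Then, with probability at least $1-3e^{-\gamma m/128}$, the chain ends with at least $\sigma$ saturated gadgets.*

*Proof.* A gadget is *ready* if $b$ is the only center in its base. In a ready gadget, $c$ has cost $1$. It lowers the squared distance of each of the $2t$ satellites on its side by $2t-1$, so its gain is $4t-1$. A satellite lowers only its own cost and has gain $2t$. Thus $c$ beats the dummies of $E_*$, and the satellites lose against them.

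Let $u$ now count the unchosen dummies of $E_*$. A base has weight at most $6$ and squared diameter $6t^2$. So the locations outside $E_*$ cost at most $13tm\cdot3t$ in total, and at most $5tm$ steps choose one of them.

*Many gadgets choose both $b$ and $c$.* A satellite of a ready gadget is chosen with probability at most $(13tm/u)^2$. Over the steps with $u>U$, these probabilities sum to at most
$$(13tm)^2\Big(\frac1U+\frac{5tm}{U^2}\Big)\le\frac{338m}t\le\frac{\gamma m}4 .$$
Except with probability $e^{-\gamma m/12}$, there are fewer than $\gamma m/2$ such choices.

Consider the steps with $u_1<u\le u_0$. All these values of $u$ occur, since $u\le m$ at the end. If the number of ready gadgets drops below $\gamma m/4$ by the end of these steps, then at least $\gamma m/4$ ready gadgets have chosen $c$. Otherwise, as in (5), each of these steps chooses $c$ in a ready gadget with probability at least
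$$\frac{\gamma m}4\cdot\frac{\ell}{3tu}\Big(1+\frac{13tm}u\Big)^{-\ell}\ \ge\ \frac{\gamma m\ell}{16\,tu}.$$
By (2), these probabilities sum to at least $\gamma m/16$. Except with probability $e^{-\gamma m/128}$, at least $\gamma m/32=2\sigma$ gadgets therefore choose both $b$ and $c$.

*Few satellites remain.* Let $n'$ be the number of unchosen locations that are satellites or belong to $E_*$. Each of them has cost and gain at least $t$. A dummy of $F$ is chosen only if all candidates have gain at most $\eta t$. Such candidates belong to $F$ or are copies of $b$ or $c$. As cost never exceeds gain, their total cost is at most $4m\eta t$. So a step chooses from $F$ with probability at most $(4m\eta/n')^2$.

At most $4m$ steps of the final round leave $n'$ unchanged. Over the steps with $n'\ge\sigma$, the probabilities of choosing from $F$ thus sum to at most
$$16m^2\eta^2\Big(\frac2\sigma+\frac{4m}{\sigma^2}\Big)\le\frac{96m^3\eta^2}{\sigma^2}\le\frac m2,$$
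where we used $\eta=\sigma/(20m)$. Except with probability $e^{-m/6}$, fewer than $m$ dummies of $F$ are chosen in these steps.

However, $|F|=2m$, and only $m$ locations are unchosen at the end. Hence $n'<\sigma$ at the end. Of the $2\sigma$ gadgets that chose both $b$ and $c$, at least $\sigma$ are saturated. ∎

We have $\theta/6\ge tq/72$, and $\gamma m/128\ge\theta/6$ for large $t$. The failure probabilities in Lemmas 6 and 7 therefore add up to at most $(t^2+4)e^{-tq/72}\le e^{-q}/2$. Together with the coupling, this shows that greedy k-means++ on $X$ follows the chain and saturates at least $\sigma$ gadgets with probability at least $1-e^{-q}$.

### 2.5 Analysis of the Refinement

Assume that this event occurs. Each of the $m$ unchosen locations is a dummy of $E_*\cup F$ or lies in a base that contains a center. So the potential is at most $7mt^2$, including the ghosts. No operation of a refinement increases it.

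Call a gadget *frozen* if each of its locations has a center within distance $1/4$. Saturated gadgets are frozen. Distinct locations of a gadget are at distance at least $1$, so in a frozen gadget they are assigned to different centers.

No location outside a frozen gadget is assigned to one of these centers. Indeed, it has weight $\Omega(1/M)$, and by orthogonality its distance from the gadget is at least $(1-o(1))a_0$, where $a_0\ge M^2$. For large $M$ its cost would exceed $7mt^2$.

Thus the cluster of a location $x$ in a frozen gadget consists of $x$ and possibly some ghosts. For small $\xi$, its centroid is within distance $1/4$ of $x$. Lloyd iterations therefore keep frozen gadgets frozen, and so do insertions. A replacement unfreezes at most one gadget.

A refinement with budget $q$ hence has at most $k+q$ centers and at least $\sigma-q$ frozen gadgets. In each frozen gadget, the center serving $b$ serves no core location. So the $k$ core locations are served by at most $k+2q-\sigma$ centers.

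For each of these centers, set aside a closest core location among those it serves. At least $\sigma-2q\ge\sigma/2$ core locations remain. Let $x$ be one of them, and let $\operatorname{sep}(x)$ be its distance to the nearest other core location. By the triangle inequality, $x$ has distance at least $\operatorname{sep}(x)/2$ from its center.

Every core location satisfies $w(x)\operatorname{sep}(x)^2\ge\eta t$. For a dummy, this quantity is its original cost. It is at least $t$ for $c$ and the satellites, and it is arbitrarily large for the chain points, the counterweights and the origin.

Allowing a factor $2$ for the rounding of the weights and using (1), we obtain
$$\frac{\Phi}{\Phi^*}\ \ge\ \frac12\cdot\frac\sigma2\cdot\frac{\eta t}4\cdot\frac{t^2}{2m}\ =\ \frac{\gamma\eta}{2048}\,t^3 .$$
Since $t\ge\ell\log(k/q)/200$ and $X$ spans $k+m-1\le2k$ dimensions, Theorem 1 follows. ∎

## 3 Conclusion

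For $2\le\ell\le k^{\varepsilon/7}$, the bound $O(\ell^3\log^3k)$ for one run of greedy seeding is tight even for the best of $\frac12\exp(k^{1-\varepsilon})$ runs with Lloyd's method. We do not know whether the dependence on $\log(k/q)$ in Theorem 1 is optimal when $q=k^{1-o(1)}$.

Our instances have dimension $\Theta(k)$, a very large spread, and gains that differ by tiny amounts. The argument sketched in [7, Appendix C] suggests that a large spread is necessary for a ratio of this order. It would be interesting to know how much restarts help on instances of polynomial size and spread, or after a small random perturbation of the input.

## References

1. Aggarwal, A., Deshpande, A., Kannan, R.: Adaptive sampling for k-means clustering. In: APPROX 2009, LNCS 5687, pp. 15–28 (2009)
2. Arthur, D., Vassilvitskii, S.: k-means++: The advantages of careful seeding. In: SODA 2007, pp. 1027–1035 (2007)
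3. Bhattacharya, A., Eube, J., Röglin, H., Schmidt, M.: Noisy, greedy and not so greedy k-means++. In: ESA 2020. arXiv:1912.00653
4. Bhattacharya, A., Jaiswal, R., Ailon, N.: A tight lower bound instance for k-means++ in constant dimension. arXiv:1401.2912 (2014)
5. Brunsch, T., Röglin, H.: A bad instance for k-means++. In: TAMC 2011, LNCS 6648, pp. 344–352 (2011)
6. Choo, D., Grunau, C., Portmann, J., Rozhoň, V.: k-means++: few more steps yield constant approximation. In: ICML 2020. arXiv:2002.07784
7. Grunau, C., Özüdoğru, A.A., Rozhoň, V., Tětek, J.: A nearly tight analysis of greedy k-means++. In: SODA 2023. arXiv:2207.07949
8. Lattanzi, S., Sohler, C.: A better k-means++ algorithm via local search. In: ICML 2019
9. Lloyd, S.P.: Least squares quantization in PCM. IEEE Transactions on Information Theory 28(2), 129–136 (1982)
10. Makarychev, K., Reddy, A., Shan, L.: Improved guarantees for k-means++ and k-means++ parallel. In: NeurIPS 2020. arXiv:2010.14487
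11. Pedregosa, F., et al.: Scikit-learn: Machine learning in Python. Journal of Machine Learning Research 12, 2825–2830 (2011)
12. Reddy, A.: The exact approximation ratio of k-means++. arXiv:2611.14573 (2026)

## A The Tail Bound (4)

If an indicator $I$ has conditional mean $p$, then the conditional expectation of $e^{\alpha I}$ is $1+p(e^\alpha-1)\le\exp(p(e^\alpha-1))$. By induction over the steps,
$$\mathbf E\big[\exp(\alpha Y-(e^\alpha-1)\bar Y)\big]\le1\qquad\text{for every real }\alpha .$$
On the first event in (4), with $\alpha=-\log2$, the exponent is at least $(1-\log2)y\ge y/4$. On the second event, with $\alpha=\log2$, it is at least $(\log2-1/2)y\ge y/6$. Markov's inequality gives both bounds.

## B The Size of $E_*$ and Inequalities (2) and (3)

- A gadget has $8t+1$ core locations. Hence $|E_*|\ge u_0$ is equivalent to $k\ge(t+1)u_0+(8t+3)m+1$. The right-hand side is at most $5t^4me^{4\lambda}\le10q\ell^6\lambda^6e^{4\lambda}$. With $x=k/q\ge\ell^7$, this is at most $10q\,x^{6/7}(\log x)^6x^{0.04}$, which is at most $qx=k$ for $x\ge K$.
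- The sum in Inequality (2) is at least $\log\frac{u_s+1}{u_{s+1}+1}\ge2^{1-s}\lambda-2/U$. Since $2^s\le t$, we have $2/U\le1/t\le2^{-s}\lambda$. So the sum is at least $2^{-s}\lambda$, and $\ell\lambda=t$.
- Since $\ell\le t$, the left-hand side of Inequality (3) is at most $\exp(13\ell/t^2)\le\exp(13/t)$. This is at most $5/4$ for large $t$.
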